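\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\RD}{\mathcal{RD}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\mc}{\leftrightarrow}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{An Exact Single-Letter Rate-Distortion Region for\\ Multiple Descriptions, Without Cardinality Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multiple descriptions (MD) coding of a memoryless source with any number $l$ of descriptions. Shirani and Pradhan used coset codes to obtain a single-letter inner bound for this problem, with a number of auxiliary variables that is doubly exponential in $l$. We replace the inner bound by an equality. The optimal rate-distortion (RD) region is the closure of a union over test channels from one source letter to $2l+17$ finite-valued auxiliary variables, with each rate bounded by one conditional entropy. The test channel is restricted only by a fixed list of conditional independence relations. In particular, the formula contains no comparison of two distributions. The first part of the proof describes the region by means of a stationarity condition. The second part enforces that condition through a parity argument, using summations over two groups, one of exponent two and one of odd order. The result covers all finite-alphabet problems and, under an integrability condition, general alphabets, including the quadratic Gaussian problem. An example of Brolin, Chen and Liu then shows that the improvement over the coset code and quasi linear code regions is strict for every $l\geq 2$. We do not bound the auxiliary alphabets, so the formula is not an algorithm for computing the region.
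\end{abstract}

\section{Introduction}

When a source is sent over a network that loses packets, the encoder does not know which packets will arrive. The multiple descriptions (MD) problem models this situation with $l$ descriptions and one decoder for each non-empty set of them. The aim is to find all achievable combinations of rates and distortions. For two descriptions, El Gamal and Cover \cite{EGC} gave an inner bound. It is tight for the quadratic Gaussian problem \cite{Ozarow}, in the absence of excess rate \cite{Ahlswede}, and when one side decoder recovers a function of the source \cite{FuYeung}. Zhang and Berger (ZB) \cite{ZB} enlarged it by placing a common layer on both descriptions. For general $l$, further gains came from conditional codebooks \cite{VKG}, binning \cite{PPR}, erasure codes \cite{TianChen} and combinatorial message sharing \cite{CMS}. Shirani and Pradhan \cite{SP} assigned a codebook to every Sperner family of decoders and added coset codes, so that decoders can recover sums of codewords. Quasi linear codes gave a further gain \cite{QLC}. Recently, Brolin, Chen and Liu \cite{BCL} showed that a two-letter scheme beats the ZB region. To our knowledge, no single-letter region has been shown to be tight for the general problem, even when $l=2$.

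In this paper we give a single-letter region that is tight for every $l$ and every memoryless source, provided that each reconstruction letter has finite expected distortion. The region involves one source letter and $2l+17$ finite-valued auxiliary variables. By comparison, the Sperner layer of \cite{SP} alone has $17$, $165$ and $7578$ variables for $l=3,4,5$. The auxiliary variables obey a fixed list of conditional independence relations, which does not depend on the source or on the distortion functions. For a finite source, the rate bounds and all these relations together amount to $l+1$ linear inequalities among joint entropies.

Here ``single-letter'' means that the number of random variables is fixed. It does not include a bound on their alphabets. The region of \cite{SP} is likewise a union over unbounded field sizes, and also over an unbounded number of summations. Our converse stores a block code inside the auxiliary variables. The theorem therefore shows that an exact formula of this kind exists, but it does not supply numerical outer bounds.

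The question of which formulas can describe such regions was raised by K\"orner \cite{Korner}. For a general class of networks, Li \cite{LiFO} found a formula with a fixed number of variables and quantifier alternation depth $17$, and asked how far it can be simplified. The work closest to ours is the recent characterization of the broadcast channel capacity region in \cite{BC}. Its existential formula combines entropy equalities with comparisons of conditional distributions, which serve, among other things, to impose stationarity. Stationarity conditions appeared earlier in inner bounds \cite{Han,VP}. The first part of our proof is a source coding counterpart of this idea.

The second part contains the main new step. A comparison of distributions is not a statement about entropies, and no such condition occurs in the regions of \cite{EGC,ZB,SP}. We show how to enforce it by conditional independence alone. It is known that one system of independence relations forces a support of size a power of two, and that another forces a support of odd size \cite{Matus,DFZ,LiCI}. We impose the first system conditionally on a variable $Z$, and the second without conditioning. An odd number cannot be a sum of even numbers, so a designated variable must be constant for some value of $Z$. That variable is the key of a one-time pad, and its constancy forces the two distributions to agree up to relabeling.

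Section \ref{sec:not} fixes notation, and Section \ref{sec:pre} states the problem and the earlier results that we use. Section \ref{sec:main} presents the new region and compares it with the coset code region. Section \ref{sec:proof} proves its optimality in three stages, and Section \ref{sec:con} concludes. Supporting lemmas are proved in the appendices.

\section{Definitions and Notation}\label{sec:not}

Let $\sL=[1,l]$ be the set of descriptions and $\mathcal{L}$ the family of its non-empty subsets. For $\sN\in\mathcal{L}$ we write $U_\sN=(U_i)_{i\in\sN}$. Logarithms are to base two, and $h_b$ is the binary entropy function. All auxiliary random variables take finitely many values, and $\supp A$ is the set of values of $A$ with positive probability. The notation $A\mc B\mc C$ means $I(A;C|B)=0$. We count functional dependence as a conditional independence relation, since $H(A|B)=I(A;A|B)$.

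The next definition describes three independent variables and their partial sums without referring to an addition. Conditions (i) and (ii) are a form of the Fano-non-Fano condition of \cite{LiCI}.

\begin{Definition}\label{def:sum}
A collection $A=(A_1,A_2,A_3,A_{12},A_{13},A_{23},A_{123})$, indexed by the non-empty subsets of $\{1,2,3\}$, is a \emph{summation system} if:
\begin{itemize}
\item[(i)] $A_1,A_2,A_3$ are mutually independent;
\item[(ii)] for disjoint non-empty $\sS,\sS'$, the variables $A_\sS,A_{\sS'},A_{\sS\cup\sS'}$ are pairwise independent, and each is a function of the other two.
\end{itemize}
The system is \emph{even} if $H(A_{23}|A_{12},A_{13})=0$, and \emph{odd} if $H(A_1|A_{12},A_{13},A_{23})=0$. It is an even summation system \emph{given $Z$} if it is one under $P(\cdot|Z=z)$ for every $z\in\supp Z$.
\end{Definition}

Each of these properties is a finite list of conditional independence relations. For the last one, $Z$ is added to the conditioning of every relation.

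\section{Preliminaries}\label{sec:pre}

\subsection{Problem Statement}

The source letters are independent with distribution $P_X$ on a standard Borel space $\mathsf{X}$. Decoder $\sN\in\mathcal{L}$ receives the descriptions in $\sN$. It has a distortion function $d_\sN:\mathsf{X}\times\hat{\mathsf{X}}_\sN\to[0,\infty)$, measurable in its first argument and extended to blocks by averaging. We assume throughout that
\begin{equation}\label{eq:int}
E\,d_\sN(X,\hat{x})<\infty\qquad\text{for all }\sN\in\mathcal{L},\ \hat{x}\in\hat{\mathsf{X}}_\sN.
\end{equation}
This holds for finite alphabets, which is the setting of \cite{SP}. It also holds for a real source of finite variance under squared error.

\begin{Definition}
An $(n,\Theta_1,\ldots,\Theta_l)$ code consists of measurable maps $e_i:\mathsf{X}^n\to[1,\Theta_i]$ and maps $f_\sN:\prod_{i\in\sN}[1,\Theta_i]\to\hat{\mathsf{X}}_\sN^n$. Write $M_i=e_i(X^n)$. The RD vector $(R_i,D_\sN)_{i\in\sL,\sN\in\mathcal{L}}$ is \emph{achievable} if, for every $\epsilon>0$ and all large $n$, some code satisfies
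\[
\tfrac1n\log\Theta_i\leq R_i+\epsilon,\qquad E\,d_\sN(X^n,f_\sN(M_\sN))\leq D_\sN+\epsilon
\]
for all $i$ and $\sN$. The set of achievable vectors, which is closed, is denoted by $\RD^*$.
\end{Definition}

\subsection{Prior Works}\label{sec:prior}

This subsection concerns finite alphabets. It is needed only for the comparison in Section \ref{sec:gain}.

\begin{Definition}
For $l=2$, the region $\RD_{ZB}$ consists of the RD vectors for which there are $K,\hat X_1,\hat X_2,\hat X_{12}$, jointly distributed with $X$, such that $D_\sN\geq E\,d_\sN(X,\hat X_\sN)$ and
\begin{align*}
R_i&\geq I(X;K,\hat X_i),\qquad i=1,2,\\
R_1+R_2&\geq I(X;K)+I(X;K,\hat X_1,\hat X_2,\hat X_{12})+I(\hat X_1;\hat X_2|K).
\end{align*}
\end{Definition}

This region is closed, because $K$ needs at most $|\mathsf{X}|+6$ values \cite{BCL}. The following result is Theorem 2 of \cite{BCL}, applied to the instance in equations (63)--(64) of that paper. The verification of the instance is computer-assisted.

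\begin{Theorem}[Brolin--Chen--Liu]\label{thm:BCL}
There is a two-descriptions problem with ternary source and reconstruction alphabets that has an achievable RD vector outside $\RD_{ZB}$.
\end{Theorem}

Let $\RD_{linear}$ be the closure of the final region of \cite{SP}. Its auxiliary variables fall into groups. Each Sperner variable forms a group by itself. Each summation contributes a group $W_1,\ldots,W_m,W_0$ with $W_0=W_1+\cdots+W_m$. Every variable or linear combination $Y$ within a group has a codebook of some rate $r_Y$ over a field of size $q$. Put $c(Y)=\log q-r_Y$, and let $\rho_i(Y)\geq0$ be the rate of the bin index of $Y$ on description $i$. Extend $c$ and $\rho_i$ additively to collections. The rate $R_i$ is at least the total of the $\rho_i(Y)$, and each reconstruction is a function of the decoded variables.

Let $\bY_1$ and $\bY_2$ be the collections decoded at $\{1\}$ and $\{2\}$, and let $\bY_{12}$ hold the further variables decoded at $\{1,2\}$. We use three features of the region.
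\begin{itemize}
\item[(F1)] \emph{Covering:} $H(\bY|X)\geq c(\bY)$ for every collection $\bY$ of linearly independent forms.
\item[(F2)] \emph{Packing:} $H(\bY_i)\leq c(\bY_i)+\rho_i(\bY_i)$ for $i=1,2$, and
\[
H(\bY_{12}|\bY_1,\bY_2)\leq c(\bY_{12})+\rho_1(\bY_{12})+\rho_2(\bY_{12}).
\]
\item[(F3)] \emph{Nesting:} a partial sum $F$ of $W_1,\ldots,W_m$ has a codebook no larger than that of $W_0$, so $c(F)\geq c(W_0)$.
\end{itemize}
We read the packing bounds of \cite{SP} according to the decoding rule. A decoder is credited only with the bin indices it receives, and a linear combination of variables that it already has is not counted again. Thus $\bY_1$ and $\bY_2$ are each linearly independent, and $\bY_{12}$ is linearly independent modulo their joint span.

Let $\RD_{QLC}$ be the closure of the quasi linear code region of \cite[Definition 8]{QLC}, read in the same way. In that region no sum is decoded at $\{1\}$, $\{2\}$ or $\{1,2\}$. It satisfies (F2), and it satisfies (F1) for the variables decoded there.

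\section{An Exact RD Region}\label{sec:main}

\subsection{Main Results}

We first describe the roles of the variables. The vector $U=(U_0,U_1,\ldots,U_l)$ is the state of the scheme before a source letter is processed, and $V=(V_0,V_1,\ldots,V_l)$ is the state afterwards. Description $i$ conveys the updates of the $i$th component. Component $0$ is never transmitted. It summarizes what the earlier source letters reveal about the other components. The remaining fifteen variables certify that the new state can be used in place of the old one.

\begin{Definition}\label{def:adm}
Let $P$ be a joint distribution of $X\sim P_X$ and finite-valued variables $U$, $V$, $Z$, $C$, $A=(A_\sS)$ and $B=(B_\sS)$. Here $\sS$ ranges over the non-empty subsets of $\{1,2,3\}$, and $B_1$ stands for the pair $(A_1,Z)$. We call $P$ \emph{admissible} if
\begin{align}
&I(X;U_0)=I(X,U_0;V_\sL|V_0)=0,\label{c1}\\
&I(Z;U)=I(Z;V)=I(C;U,V|Z)=0,\label{c2}\\
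&H(V_i|U_i,A_1,C,Z)=H(U_i|V_i,A_1,C,Z)=0,\qquad i\in[0,l],\label{c3}\\
&A\text{ is an even summation system given }Z,\text{ and }B\text{ is an odd summation system.}\label{c4}
\end{align}
For reconstruction functions $g_\mathcal{L}=(g_\sN)_{\sN\in\mathcal{L}}$, let $\RD(P,g_\mathcal{L})$ be the set of RD vectors with
\begin{equation}\label{eq:bounds}
R_i\geq H(V_i|U_i),\quad i\in\sL,\qquad\qquad D_\sN\geq E\,d_\sN(X,g_\sN(U_\sN)),\quad\sN\in\mathcal{L}.
\end{equation}
The region $\RD_{CI}$ is the closure of the union of $\RD(P,g_\mathcal{L})$ over all admissible $P$, on finite auxiliary alphabets of any size, and all $g_\mathcal{L}$.
\end{Definition}

\begin{Theorem}\label{thm:main}
For every $l$, every memoryless source, and all distortion functions satisfying \eqref{eq:int},
\[
\RD^*=\RD_{CI}.
\]
\end{Theorem}

The proof occupies Section \ref{sec:proof}.

\begin{Remark}
There are $2(l+1)+2+7+6=2l+17$ auxiliary variables. Let $\Delta$ be the sum of the non-negative quantities that \eqref{c1}--\eqref{c4} require to vanish. For a finite source, $\Delta$ is a fixed integer combination of joint entropies, and admissibility is the single inequality $\Delta\leq0$. Apart from the expected distortions, the test channel therefore enters only through its joint entropies. No alphabet size or algebraic structure is prescribed.
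\end{Remark}

\subsection{Improvements over Coset Codes}\label{sec:gain}

By Theorem \ref{thm:main}, $\RD_{CI}$ contains every inner bound, including the multi-letter extensions of the regions in Section \ref{sec:prior}. To see that it is strictly larger than the structured regions, we show that their summation layers give nothing to a single pair of descriptions.

\begin{Lemma}\label{lem:pair}
Let $l\geq2$. If an RD vector belongs to $\RD_{linear}$ or $\RD_{QLC}$, then
$(R_1,R_2,D_{\{1\}},D_{\{2\}},D_{\{1,2\}})\in\RD_{ZB}$.
\end{Lemma}
\begin{proof}
The proof is in Appendix \ref{ap:pair}.
\end{proof}

\begin{Theorem}
For every $l\geq2$ there is an $l$-descriptions problem with a ternary source for which $\RD_{CI}$ contains a vector that lies in neither $\RD_{linear}$ nor $\RD_{QLC}$.
\end{Theorem}
\begin{proof}
Take the problem and the vector of Theorem \ref{thm:BCL}. Give the other descriptions rate zero, and give the other decoders the zero distortion function. The resulting vector is achievable, so it lies in $\RD_{CI}$ by Theorem \ref{thm:main}. Lemma \ref{lem:pair} excludes it from the other two regions.
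\end{proof}

\section{Optimality of the RD Region}\label{sec:proof}

In the first stage we prove the theorem with \eqref{c2}--\eqref{c4} replaced by a comparison of $P_U$ and $P_V$. In the second stage we show that \eqref{c2}--\eqref{c4} imply this comparison. In the third stage we show that they can be met at an arbitrarily small cost.

\subsection{Stage 1: A Region with a Stationarity Condition}

\begin{Definition}
The vectors $U$ and $V$ are \emph{equivalent} if there are bijections $\sigma_i:\supp V_i\to\supp U_i$, $i\in[0,l]$, such that $(\sigma_0(V_0),\ldots,\sigma_l(V_l))$ has distribution $P_U$.
\end{Definition}

\begin{Lemma}\label{lem:ach}
Suppose that $(X,U,V)$ satisfies \eqref{c1} and that $U$ and $V$ are equivalent. Then every RD vector satisfying \eqref{eq:bounds} is achievable.
\end{Lemma}

\begin{proof}
Relabeling the $V_i$ changes neither \eqref{c1} nor \eqref{eq:bounds}, so assume $P_V=P_U$.

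\medskip\noindent\textbf{Test Channel:}
We construct states $S_t=(S_{0,t},\ldots,S_{l,t})$ and letters $X_t$. Draw $S_1\sim P_U$. Given everything drawn so far, draw $(X_t,S_{t+1})$ from $P_{X,V|U}(\cdot|S_t)$. Since $P_V=P_U$, every triple $(X_t,S_t,S_{t+1})$ is distributed as $(X,U,V)$.

Write $K_t=S_{0,t}$. We show by induction that
\begin{equation}\label{eq:ind}
X^{t-1}\mc K_t\mc S_t.
\end{equation}
This is trivial for $t=1$. By construction $X^{t-1}\mc S_t\mc(X_t,S_{t+1})$. Since $K_t$ is part of $S_t$, \eqref{eq:ind} then gives
\begin{equation}\label{eq:step}
X^{t-1}\mc K_t\mc(X_t,S_{t+1}).
\end{equation}
By the chain rule,
\[
I(X^t,K_t;S_{t+1}|K_{t+1})=I(X_t,K_t;S_{t+1}|K_{t+1})+I(X^{t-1};S_{t+1}|X_t,K_t,K_{t+1}).
\]
The first term vanishes by \eqref{c1} and the second by \eqref{eq:step}. This proves \eqref{eq:ind} for $t+1$.

By \eqref{c1}, $X_t$ is independent of $K_t$. Together with \eqref{eq:step}, this makes $X_t$ independent of $X^{t-1}$. Hence $X^n$ has exactly the distribution of a source block. Fix $n$, and put $M_i=(S_{i,1},\ldots,S_{i,n})$. We have obtained a test channel $P_{M_\sL|X^n}$ for the source, and
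\begin{equation}\label{eq:rate}
H(M_i)\leq H(U_i)+(n-1)H(V_i|U_i).
\end{equation}

\noindent\textbf{Codebook Generation:}
Fix $\epsilon>0$ and let $k$ be large. The codebook $\mathcal{C}_i$ is a typical set for $k$ independent copies of $M_i$. It has at most $2^{k(H(M_i)+\epsilon)}$ elements, and its probability tends to one as $k\to\infty$.

\medskip\noindent\textbf{Encoding:}
The encoder splits $kn$ source letters into $k$ blocks. It passes the blocks independently through $P_{M_\sL|X^n}$, using a random seed $\Omega$ independent of the source. Description $i$ is the index in $\mathcal{C}_i$ of the resulting sequence of values of $M_i$. If that sequence is not in $\mathcal{C}_i$, the first index is sent. Let $\mathcal{E}$ be the event that this happens for some $i$.

\medskip\noindent\textbf{Decoding:}
Decoder $\sN$ looks up the sequences for $i\in\sN$ and applies $g_\sN$ at each position.

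\medskip\noindent\textbf{Distortion Bounds:}
The functions $g_\sN$ output finitely many letters. Let $\varphi(x)$ be the largest value of $d_\sN(x,\hat x)$ over all decoders and their output letters. It is integrable by \eqref{eq:int}. Let $\delta_\sN$ be the distortion incurred at decoder $\sN$, and let $D'_\sN=E\,d_\sN(X,g_\sN(U_\sN))$.

Outside $\mathcal{E}$, the quantity $\delta_\sN$ equals an average of $k$ independent, identically distributed terms with mean $D'_\sN$. On $\mathcal{E}$, it differs from this average by at most $\frac1{kn}\sum_t\varphi(X_t)$. Both averages converge in $L^1$, and $P(\mathcal{E})\to0$. Thus $\sum_\sN E|\delta_\sN-D'_\sN|\leq\epsilon$ for large $k$. The same bound holds conditionally on some value of $\Omega$, and fixing that value gives a deterministic code.

For a blocklength that is not a multiple of $n$, the leftover letters are reconstructed by a fixed letter, at vanishing cost. So the rates $H(M_i)/n$ are achievable with the distortions $D'_\sN$. Letting $n\to\infty$ in \eqref{eq:rate} completes the proof.
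\end{proof}

The converse requires finite auxiliary alphabets. The next lemma provides them when $\mathsf{X}$ is infinite. For a finite source, $\kappa$ can be the identity.

\begin{Lemma}\label{lem:quant}
Given a code of length $n$ and $\epsilon>0$, there is a finite-valued measurable map $\kappa$ on $\mathsf{X}$ with the following property. The encoders can be replaced by functions of $(\kappa(X_1),\ldots,\kappa(X_n))$, with the same index sets, so that each distortion increases by at most $\epsilon$.
\end{Lemma}
\begin{proof}
The proof is in Appendix \ref{ap:quant}.
\end{proof}

The following construction cycles through the positions of a block. A similar clock is used to build catalysts from multiple-copy transformations in quantum information \cite{Duan}.

\begin{Lemma}\label{lem:conv}
Let $(R_i,D_\sN)$ be achievable and let $\epsilon>0$. There are $g_\mathcal{L}$ and $(X,U,V)$ satisfying \eqref{c1}, with $X\sim P_X$ and $P_U=P_V$, such that
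\[
H(V_i|U_i)\leq R_i+\epsilon,\qquad E\,d_\sN(X,g_\sN(U_\sN))\leq D_\sN+2\epsilon .
\]
\end{Lemma}

\begin{proof}
By Lemma \ref{lem:quant}, there is a code with rates at most $R_i+\epsilon$ and distortions at most $D_\sN+2\epsilon$ whose descriptions $M_\sL$ are functions of $\bar X^n$, where $\bar X_t=\kappa(X_t)$. Let $T$ be uniform on $[1,n]$, and let $\tilde M_\sL$ have the distribution of $M_\sL$. Take $T$, $\tilde M_\sL$ and $X^n$ to be independent. For $i\in\sL$, define
\[
X=X_T,\qquad U_0=(T,\bar X^{T-1}),\qquad U_i=(T,M_i),
\]
\[
(V_0,V_i)=\begin{cases}\big((T+1,\bar X^{T}),\,(T+1,M_i)\big),&T<n,\\[2pt] \big((1,\bar X^0),\,(1,\tilde M_i)\big),&T=n,\end{cases}
\]
where $\bar X^0$ is the empty sequence.

In both $U$ and $V$ the clock is uniform. Given that it equals $t$, the remaining entries are distributed as $(\bar X^{t-1},M_\sL)$. Hence $P_U=P_V$. Since the source is memoryless, $X\sim P_X$ is independent of $U_0$.

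For the second relation in \eqref{c1}, note that $V_0$ determines $T$. Suppose $T=t<n$, and condition on $\bar X^t$. Then $U_0$ is fixed, and $V_\sL$ is a function of $\bar X_{t+1},\ldots,\bar X_n$, which are independent of $X_t$. If $T=n$, then $V_\sL$ is a function of $\tilde M_\sL$, which is independent of $(X,U_0)$. So $(X,U_0)\mc V_0\mc V_\sL$.

Finally, $H(V_i|U_i)=H(M_i)/n\leq R_i+\epsilon$. Let $g_\sN(U_\sN)$ be the $T$th letter of $f_\sN(M_\sN)$. Its expected distortion equals that of the code.
\end{proof}

\subsection{Stage 2: Stationarity from Two Summation Systems}

The stationarity condition cannot be replaced by closeness in total variation, as the following example shows.

\begin{Example}
In the proof of Lemma \ref{lem:conv}, use the first case in the definition of $V$ also when $T=n$. Then \eqref{c1} still holds, and the distortions are unchanged. The total variation distance between $P_U$ and $P_V$ is only $1/n$. Nevertheless $H(V_i|U_i)=0$ for every $i$, whatever the rates of the code.
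\end{Example}

We obtain exact equivalence by counting supports. The first lemma below is known \cite{Matus,DFZ,LiCI}, and we include its proof for completeness.

\begin{Lemma}\label{lem:group}
In an even summation system, $|\supp A_1|$ is either one or even. In an odd summation system, $|\supp A_1|$ is odd.
\end{Lemma}
\begin{proof}
The proof is in Appendix \ref{ap:group}.
\end{proof}

\begin{Lemma}[Parity Lemma]\label{lem:parity}
If \eqref{c2}--\eqref{c4} hold, then $U$ and $V$ are equivalent.
\end{Lemma}

\begin{proof}
For $z\in\supp Z$, let $a_z$ be the size of the support of $A_1$ given $Z=z$. Since $B_1=(A_1,Z)$,
\[
|\supp B_1|=\sum_{z\in\supp Z}a_z.
\]
By \eqref{c4} and Lemma \ref{lem:group}, the left side is odd, and every $a_z$ is one or even. Hence $a_{z_0}=1$ for some $z_0$.

Choose $c_0$ with $P(Z=z_0,C=c_0)>0$, and let $Q$ be $P$ conditioned on this event. Under $Q$ the variables $A_1$, $C$ and $Z$ are all constant. By \eqref{c3}, $U_i$ and $V_i$ then determine each other under $Q$. So $U_i=\sigma_i(V_i)$ almost surely under $Q$, for bijections $\sigma_i$ between their supports under $Q$.

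The last relation in \eqref{c2} gives $Q_{U,V}=P_{U,V|Z=z_0}$. The first two relations then give $Q_U=P_U$ and $Q_V=P_V$. Thus the maps $\sigma_i$ carry $P_V$ to $P_U$.
\end{proof}

\subsection{Stage 3: Construction of the Summation Layers}

To satisfy \eqref{c2}--\eqref{c4}, we let the state stand still with a small probability. That event provides the value $z_0$ in the Parity Lemma.

\begin{Lemma}\label{lem:lazy}
Let $P_{X,U,V}$ satisfy \eqref{c1} and $P_U=P_V$. Fix $g_\mathcal{L}$ and $\epsilon>0$. There is an admissible distribution $P'$ under which each right-hand side in \eqref{eq:bounds} exceeds its value under $P$ by at most $\epsilon$.
\end{Lemma}

\begin{proof}
Let $q$ be a power of two with $q\geq\max\{2,|\supp(U,V)|\}$. Choose an injection $\iota:\supp(U,V)\to\mathbb{F}_q$, and put $\theta=1/(q+1)$. Let $Z=0$ with probability $\theta$, and $Z=1$ otherwise.
\begin{itemize}
\item Given $Z=0$, draw $X\sim P_X$ and $U\sim P_U$ independently. Set $V=U$, $C=0$, and $A_\sS=0$ for all $\sS$.
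\item Given $Z=1$, draw $(X,U,V)\sim P$. Independently, draw $(A_1,A_2,A_3)$ uniformly from $\mathbb{F}_q^3$. Set $A_\sS=\sum_{j\in\sS}A_j$ and $C=A_1+\iota(U,V)$.
\end{itemize}
The pair $B_1=(A_1,Z)$ takes $q+1$ values. Each has probability $\theta$, because $(1-\theta)/q=\theta$. Identify these values with $\mathbb{Z}_{q+1}$. Draw $(B_2,B_3)$ uniformly from $\mathbb{Z}_{q+1}^2$, independently of everything else, and set $B_\sS=\sum_{j\in\sS}B_j$. This defines $P'$. We check the four conditions in turn.

For both values of $Z$, the pair $(X,U_0)$ has distribution $P_XP_{U_0}$. For both values, the conditional distribution of $V_\sL$ given $(X,U_0,V_0)$ is $P_{V_\sL|V_0}$; when $Z=0$ this uses $P_U=P_V$. Hence $X\sim P_X$ and \eqref{c1} holds under $P'$.

Each of $U$ and $V$ has distribution $P_U$ for both values of $Z$. Given $Z=0$, the variable $C$ is constant. Given $Z=1$, it is uniform and independent of $(U,V)$. This proves \eqref{c2}.

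If $Z=0$, then $U_i=V_i$. If $Z=1$, then $C-A_1$ determines $(U,V)$. This proves \eqref{c3}.

The partial sums of three independent uniform elements of a finite abelian group form a summation system. For $A$ given $Z$, the group is either trivial or $\mathbb{F}_q$. In both cases $A_{23}=A_{12}+A_{13}$, so the system is even. For $B$ we have $2B_1=B_{12}+B_{13}-B_{23}$. Since $2$ is invertible modulo $q+1$, that system is odd. This proves \eqref{c4}.

It remains to bound the cost. We have
\[
H_{P'}(V_i|U_i)\leq H_{P'}(Z)+H_{P'}(V_i|U_i,Z)=h_b(\theta)+(1-\theta)H_P(V_i|U_i).
\]
Each expected distortion grows by at most $\theta\,E\varphi(X)$, with $\varphi$ as in the proof of Lemma \ref{lem:ach}. Both increases are at most $\epsilon$ when $q$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $P$ is admissible, then $U$ and $V$ are equivalent by Lemma \ref{lem:parity}. Lemma \ref{lem:ach} gives $\RD(P,g_\mathcal{L})\subset\RD^*$. Since $\RD^*$ is closed, $\RD_{CI}\subset\RD^*$.

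Conversely, let $(R_i,D_\sN)\in\RD^*$ and $\epsilon>0$. By Lemmas \ref{lem:conv} and \ref{lem:lazy}, the vector $(R_i+2\epsilon,D_\sN+3\epsilon)$ lies in $\RD(P',g_\mathcal{L})$ for an admissible $P'$. Letting $\epsilon\to0$ gives $\RD^*\subset\RD_{CI}$.
\end{proof}

\section{Conclusion}\label{sec:con}

For memoryless sources and distortion functions satisfying \eqref{eq:int}, we described the optimal $l$-descriptions RD region with one source letter and $2l+17$ auxiliary variables, constrained only by conditional independence. The region improves strictly on the coset code and quasi linear code regions for every $l\geq2$. Summations play a different role here than in those schemes. They are not decoded, but certify that two distributions agree up to relabeling. We have not bounded the auxiliary alphabets. We also do not know whether an exact formula exists in which every test channel is allowed.

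\appendix
\section{Proofs for Section \ref{sec:main}}

\subsection{Proof of Lemma \ref{lem:pair}}\label{ap:pair}

Since $\RD_{ZB}$ is closed, it suffices to treat a vector that satisfies the covering and packing bounds for some distribution. We construct two linearly independent collections $\mathbf{J}$ and $\mathbf{K}$ with three properties:
\begin{itemize}
\item[(a)] $\mathbf{J}$ and $(\bY_1,\bY_2,\bY_{12})$ determine each other;
\item[(b)] $\mathbf{K}$ is a function of $\bY_1$, and also a function of $\bY_2$;
\item[(c)] $c(\mathbf{J})+c(\mathbf{K})\geq c(\bY_1)+c(\bY_2)+c(\bY_{12})$.
\end{itemize}
We do this within each group and then take unions over the groups.

If $\bY_1\cup\bY_2$ is linearly independent within the group, take $\mathbf{J}=\bY_1\cup\bY_2\cup\bY_{12}$ and $\mathbf{K}=\bY_1\cap\bY_2$. Then (a) and (b) are clear, and (c) is an equality. This is the only case that occurs for $\RD_{QLC}$.

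Otherwise $\bY_1\cup\bY_2=\{W_0,W_1,\ldots,W_m\}$, since every proper subset of the group is linearly independent. Then $\bY_{12}$ has no member in the group. Both $\bY_1\setminus\bY_2$ and $\bY_2\setminus\bY_1$ are non-empty, and by symmetry we may assume $W_0\in\bY_2$. Let $F$ be the sum of the members of $\bY_1\setminus\bY_2$. It is a function of $\bY_1$. It also equals $W_0$ minus the other members of $\bY_2$. Take
\[
\mathbf{J}=\{W_1,\ldots,W_m\},\qquad\mathbf{K}=(\bY_1\cap\bY_2)\cup\{F\}.
\]
The collection $\mathbf{K}$ is linearly independent because $\bY_1$ is. Properties (a) and (b) hold, and (c) follows from $c(F)\geq c(W_0)$.

We now return to the full collections. By (F1) and (F2),
\[
R_i\geq H(\bY_i)-c(\bY_i)\geq I(X;\bY_i),\qquad i=1,2.
\]
Since $\bY_{12}$ is disjoint from $\bY_i$, we also have $\rho_i(\bY_i)+\rho_i(\bY_{12})\leq R_i$. Add the three bounds in (F2), and then apply (c) and (F1):
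\begin{align*}
R_1+R_2&\geq H(\bY_1)+H(\bY_2)+H(\bY_{12}|\bY_1,\bY_2)-H(\mathbf{J}|X)-H(\mathbf{K}|X)\\
&=I(\bY_1;\bY_2)+I(X;\mathbf{J})-H(\mathbf{K}|X)\\
&=I(\bY_1;\bY_2|\mathbf{K})+I(X;\mathbf{J})+I(X;\mathbf{K}).
\end{align*}
The two equalities use (a) and (b), respectively. The reconstructions at decoders $\{1\}$, $\{2\}$ and $\{1,2\}$ are functions of $\bY_1$, $\bY_2$ and $\mathbf{J}$. Data processing gives the ZB inequalities with $K=\mathbf{K}$. \qed

\section{Proofs for Section \ref{sec:proof}}

\subsection{Proof of Lemma \ref{lem:quant}}\label{ap:quant}

Since $\mathsf{X}$ is standard Borel, its $\sigma$-field is generated by a sequence of finite-valued maps $\kappa_j$, each refining the previous one. By martingale convergence, for every value $m$ of $M_\sL$,
\[
P\big(M_\sL=m\mid\kappa_j(X_1),\ldots,\kappa_j(X_n)\big)\to\mathbf{1}\{M_\sL=m\}\qquad\text{almost surely.}
\]
Let $M^{(j)}_\sL$ be a value that maximizes the left side. Then $P(M^{(j)}_\sL\neq M_\sL)\to0$. Let $\varphi(x)$ be the largest distortion between $x$ and the finitely many letters that the decoders can output. Sending $M^{(j)}_\sL$ instead of $M_\sL$ increases each distortion by at most
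\[
E\Big[\mathbf{1}\{M^{(j)}_\sL\neq M_\sL\}\,\frac1n\sum_{t=1}^n\varphi(X_t)\Big].
\]
This tends to zero because $\varphi$ is integrable by \eqref{eq:int}. \qed

\subsection{Proof of Lemma \ref{lem:group}}\label{ap:group}

By Definition \ref{def:sum}, the support of $(A_1,A_2,A_3)$ is a product set, and each $A_\sS$ is a function of $(A_j)_{j\in\sS}$. Write $A_{123}=F(A_1,A_2,A_3)$ and $\mathsf{G}=\supp A_{123}$. In each triple of condition (ii), every pair of values occurs, by pairwise independence. Fixing one variable of the triple therefore gives a bijection between the supports of the other two. This has two consequences.
\begin{itemize}
\item[(a)] With two arguments fixed, $F$ is a bijection onto $\mathsf{G}$ in the remaining argument.
\item[(b)] $F(x,y,z)=F(x',y',z)$ if and only if $A_{12}$ takes the same value at $(x,y)$ and at $(x',y')$. Such an equality thus survives any change of the shared argument $z$. The same holds when the shared argument is the first or the second.
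\end{itemize}

Fix a point $(o_1,o_2,o_3)$ of the support, and put $0=F(o_1,o_2,o_3)$. By (a), we may rename each value $x$ of $A_1$ as $F(x,o_2,o_3)$, and similarly for $A_2$ and $A_3$. All three supports become $\mathsf{G}$, and
\[
F(x,0,0)=F(0,x,0)=F(0,0,x)=x.
\]
Define $x+y=F(x,y,0)$. Repeated use of (b) gives
\begin{align*}
F(0,0,z)=F(0,z,0)&\ \Rightarrow\ F(x,0,z)=F(x,z,0)=x+z,\\
F(0,y,0)=F(y,0,0)&\ \Rightarrow\ F(0,y,z)=F(y,0,z)=y+z,\\
F(0,0,z)=F(z,0,0)&\ \Rightarrow\ F(0,y,z)=F(z,y,0)=z+y,\\
F(x,y,0)=F(x+y,0,0)&\ \Rightarrow\ F(x,y,z)=(x+y)+z,\\
F(0,y,z)=F(0,y+z,0)&\ \Rightarrow\ F(x,y,z)=x+(y+z).
\end{align*}
So the operation is commutative and associative. It has identity $0$, and inverses exist by (a). Hence $\mathsf{G}$ is an abelian group. By (b), the variables $A_{12}$, $A_{13}$ and $A_{23}$ are one-to-one functions of $A_1+A_2$, $A_1+A_3$ and $A_2+A_3$.

Suppose the system is even. The points $(x,-x,-x)$ and $(0,0,0)$ give the same $A_{12}$ and $A_{13}$, so they give the same $A_{23}$. Thus $2x=0$ for all $x$. Either $\mathsf{G}$ is trivial, or it has a subgroup of order two and $|\mathsf{G}|$ is even.

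Suppose the system is odd. If $2x=0$, then $(x,x,x)$ and $(0,0,0)$ give the same $A_{12}$, $A_{13}$ and $A_{23}$, so $x=0$. The non-zero elements therefore split into pairs $\{x,-x\}$, and $|\mathsf{G}|$ is odd. Since $|\supp A_1|=|\mathsf{G}|$, the lemma follows. \qed

\end{document}
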